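# No complete stability test exists for switching between two descriptor systems with a continuous state

Claude

*Autonomous unpublished manuscript*

**Abstract.** In this paper we determine how hard it is to test the stability of switching between two stable linear descriptor systems, when the state must be continuous and no dwell time is imposed. For any two indices that are not both zero, and in every sufficiently large fixed dimension, such a system with rational coefficients can simulate an arbitrary recursively enumerable directed graph. In particular, among such pairs with all finite eigenvalues equal to $-1$, exponential stability is $\Sigma^0_2$-complete and convergence of all solutions is $\Pi^1_1$-complete. Hence no class of Lyapunov functions that can be searched by an algorithm certifies every exponentially stable pair. For two standard systems, by contrast, polynomial Lyapunov functions are known to suffice. The examples include a pair that is not Lyapunov stable although all its solutions converge.

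## I. Introduction

Descriptor systems combine differential equations with algebraic constraints. When a circuit switch closes or two bodies lock together, the constraints change, and so may the index of the model. A simple way to exclude jumps and impulses is to allow such a change only at states that are consistent with both modes.

Stability of switched descriptor systems has been studied through consistency projectors [2] and commutation conditions [3]. Sajja, Corless, Zeheb and Shorten [1] consider switching with a continuous state between a standard system and an index one system. Under a rank one assumption they obtain a sufficient eigenvalue test, and they propose non-quadratic Lyapunov functions and larger differences of index as the next steps.

One may hope that this programme ends in a necessary and sufficient test. An exponentially stable switched *standard* system always has a polynomial Lyapunov function [4], so a search through all degrees eventually confirms its stability. A converse Lyapunov theorem is also available for descriptor systems that may switch at any state and then jump according to the consistency projectors [5].

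We show that this hope fails for switching with a continuous state, as soon as one mode has positive index and the dimension is large. From a program that lists the edges of a directed graph we construct two stable modes such that the switched system is

- exponentially stable exactly when the walks in the graph have bounded length;
- attractive exactly when the graph has no infinite walk;
- attractive under periodic switching exactly when the graph has no cycle.

It follows that neither exponential stability nor its failure can always be confirmed by a finite computation, and that attractivity is not an arithmetical property of the coefficients.

Several undecidability results precede ours. They concern boundedness of matrix products [6], stability of saturated and rectangular hybrid systems [7], [8], and, recently, uniform Lyapunov stability of switched standard systems in continuous time [9]. Undecidability alone does not exclude a complete family of stability certificates. Our result does, and its analogue for exponential stability of standard systems is false. High degrees of undecidability were obtained for reachability in hybrid systems in [10], [11], using infinitely many switches in finite time. Our solutions switch finitely often on bounded intervals.

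Some ingredients of the proof are borrowed. That unbounded choice makes termination $\Pi^1_1$-complete is known from program verification [12]. Hilbert's tenth problem was applied to matrix exponentials in [13], and the embedding of nilpotent polynomial systems in linear ones is classical [14]. We add two devices. The first uses fast switching to verify an arbitrarily large integer solution of an equation in bounded time. The second removes the spurious states that the linear embedding creates. The resulting systems are very large, and they do not satisfy the rank one assumption of [1].

## II. Preliminary Results

Consider $E\dot x=Ax$ with $E,A\in\mathbb R^{n\times n}$ and $A$ nonsingular. As in [1], the *index* of $(E,A)$ is the least $k\ge 0$ with $\operatorname{Im}(A^{-1}E)^{k+1}=\operatorname{Im}(A^{-1}E)^k$, and this image is the *consistency space*. On that space the system is equivalent to a standard system, whose eigenvalues are the finite eigenvalues of $(E,A)$.

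### A. Linear switched descriptor systems

We study
$$E_{\sigma(t)}\dot x=A_{\sigma(t)}x,\qquad \sigma(t)\in\{1,2\},\quad t\ge 0. \tag{1}$$
The signal $\sigma$ has finitely many switches in each bounded interval. A *solution* is a continuous function $x$ that satisfies (1) between the switching times of such a signal. Thus switching occurs only in the intersection of the two consistency spaces. The intervals on which $\sigma$ is constant are called *arcs*. They have positive durations and alternating modes.

The system is *globally uniformly exponentially stable* (GUES) if there are $\alpha,\beta>0$ such that all solutions satisfy $\|x(t)\|\le\beta e^{-\alpha t}\|x(0)\|$. It is *Lyapunov stable* if this holds with $\alpha=0$, and *attractive* if all solutions tend to zero.

### B. Graphs and computability

A *graph* is a recursively enumerable set $\mathcal G$ of ordered pairs of positive integers, called edges. A *walk* is a finite or infinite sequence $m_1,m_2,\dots$ with every $(m_i,m_{i+1})\in\mathcal G$. Its length is its number of edges. A *cycle* is a closed walk of positive length.

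A property is $\Sigma^0_2$ if it has the form $\exists i\,\forall j$ followed by a decidable condition. It is $\Pi^1_1$ if it asserts an arithmetical condition for all sequences of integers. We use the following facts [15].

- Whether a given program enumerates a finite set is $\Sigma^0_2$-complete. Neither a $\Sigma^0_2$-complete set nor its complement is recursively enumerable.
- Whether a recursive tree of finite integer sequences has no infinite branch is $\Pi^1_1$-complete.

We also use Tarski's theorem that first-order sentences about the ordered field of real numbers are decidable [16], and the following form of the Davis–Putnam–Robinson–Matiyasevich theorem.

**Theorem 1** ([17]). *There are an even integer $d\ge 6$ and an integer polynomial $P(\pi;w_3,\dots,w_{d-1})$ with the following property. A pair of integers $(w_3,w_4)$ is an edge of the graph enumerated by program number $\pi$ if and only if $P=0$ for some integers $w_5,\dots,w_{d-1}$.*

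The conditions on $d$ are met by adding unused variables. Let $\kappa$ be the degree of $P$. From now on we fix a program $\pi$, call its graph $\mathcal G$, and omit $\pi$ from the notation.

### C. Moments

A *configuration* is a finite integer combination $\mu=\sum_i w_i\delta_{z_i}$ of point masses on $\mathbb R$, with total mass zero. Its *atoms* are the points of nonzero weight, and $\#\mu$ is their number. Put $R=5d$ and
$$r(\mu)=(r_1,\dots,r_{2R}),\qquad r_j=\sum_i w_iz_i^j .$$
For any $r\in\mathbb R^{2R}$ we set $r_0=0$ and $\langle r,\sum_j c_jz^j\rangle=\sum_jc_jr_j$. The next lemma is classical.

**Lemma 1.** *Let $\#\mu\le R$ and $r=r(\mu)$.*

*(a) The Hankel matrix $(r_{i+j})_{0\le i,j<R}$ has rank $\#\mu$.*

*(b) If a polynomial $\Pi$ of degree at most $R$ satisfies $\langle r,z^l\Pi\rangle=0$ for $0\le l<R$, then $\Pi$ vanishes at every atom of $\mu$.*

*Proof:* Let $V$ have one row $(1,z_i,\dots,z_i^{R-1})$ for each atom. Then $V$ has full row rank. The Hankel matrix equals $V^T\operatorname{diag}(w_i)V$, which gives (a). The hypothesis in (b) says that $V^T$ annihilates the vector $(w_i\Pi(z_i))_i$. **Q.E.D.**

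Let $g(r)$ be the sum of the squares of all minors of order $d+1$ of the Hankel matrix. For $\#\mu\le R$ we then have
$$g(r(\mu))=0\iff\#\mu\le d. \tag{2}$$

## III. Main results

We proceed in three stages. First we build a polynomial switched system that can travel between two given points only by verifying an edge of $\mathcal G$. Next we embed it in a linear system. Finally we connect the end point to the starting point through an amplifier, and realise the whole as a system of the form (1).

### A. Verifying an edge in bounded time

For $r\in\mathbb R^{2R}$ and $3\le i<d$, put
$$\epsilon=r_2,\qquad \Pi(z)=\prod_{l=0}^{d-1}(z-l\epsilon),\qquad \xi_i=\Big\langle r,\prod_{0\le l<d,\ l\ne i}\frac{z-l\epsilon}{(i-l)\epsilon}\Big\rangle .$$
Each $\epsilon^d\xi_i$ is a polynomial in $r$. With further variables $\theta=(\theta_0,\theta_1,\theta_2,\theta_3)$, we may therefore define polynomials
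$$\chi(r)=(r_1-1)^2+\sum_{l=0}^{R-1}\langle r,z^l\Pi\rangle^2+\big(\epsilon^{d\kappa}P(\xi_3,\dots,\xi_{d-1})\big)^2,$$
$$\lambda_1(r,\theta)=\epsilon^d(\xi_3\theta_1-\theta_0),\qquad \lambda_2(r,\theta)=\epsilon^d(\xi_4\theta_2-\theta_0).$$

**Lemma 2.** *(a) Let $\tau$ be a configuration with $\#\tau\le R$ and $\chi(r(\tau))=0$. Then $\epsilon\ne0$, each $\xi_i$ is the weight of $\tau$ at $i\epsilon$, and $(\xi_3,\xi_4)\in\mathcal G$.*

*(b) For every edge $(m,m')$ there is a configuration $\tau=\sum_{i=1}^{d-1}w_i(\delta_{i\epsilon}-\delta_0)$ with $\epsilon=r_2(\tau)>0$ such that*
$$\chi(r(\tau))=0,\qquad (w_3,w_4)=(m,m'),\qquad \epsilon\sum_i i|w_i|\le2 .$$

*Proof:* (a) By Lemma 1(b), the atoms lie among $0,\epsilon,\dots,(d-1)\epsilon$. Since $r_1=1$, we have $\epsilon\neq0$. By Lagrange interpolation the $\xi_i$ are the weights. They are therefore integers, and they solve $P=0$.

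(b) Take an integer zero $(w_3,\dots,w_{d-1})$ of $P$ that begins with $m,m'$. Put $w_2=-\sum_{i\ge3}\binom i2w_i$, so that $\sum i^2w_i=\sum iw_i$ for every value of $w_1$. Choose $w_1>0$ so large that $\sum i|w_i|\le2\sum iw_i$, and let $\epsilon=1/\sum iw_i$. Then $r_1(\tau)=1$ and $r_2(\tau)=\epsilon$, and every term of $\chi$ vanishes. **Q.E.D.**

Now let $z(v)=v^2-1$. Consider the following system, with state $(p,\theta)$ where $p=(v,r)\in\mathbb R\times\mathbb R^{2R}$:
$$\begin{aligned}
&\text{mode 1:}&&\dot v=1,&&\dot r_j=\tfrac{d}{dv}\,z(v)^j,&&\dot\theta=(0,0,0,\theta_0),\\
&\text{mode 2:}&&\dot v=-1,&&\dot r_j=0,&&\dot\theta=(0,0,0,\theta_0).
\end{aligned}\tag{3}$$
We write $[v_1,v_2]$ for a mode 1 arc from $v=v_1$ to $v=v_2$. If $r=r(\mu)$, this arc adds $\delta_{z(v_2)}-\delta_{z(v_1)}$ to $\mu$. Mode 2 leaves $\mu$ unchanged.

Put $q=d/2+1$ and $J=d+3$, and define
$$\nu_j=\sum_{i=1}^j\big(\delta_{z(2i+1)}-\delta_{z(2i)}\big).$$
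Then $\#\nu_j=2j$ and $r_1(\nu_j)=\sum_{i=1}^j(4i+1)$. Let
$$f_0=g(r),\qquad f_j=\chi(r-r(\nu_j))\quad(0<j<J),\qquad f_J=g(r-r(\nu_J)),$$
and $f=f_0f_1\cdots f_J$. The *guards* are the polynomials
$$f\theta_i\quad(0\le i\le3),\qquad \lambda_i(r-r(\nu_j),\theta)\prod_{l\ne j}f_l\quad(i=1,2;\ 0<j<J). \tag{4}$$
They are linear in $\theta$. We allow (3) to switch only where all guards vanish. Thus switching is free while $\#\mu\le d$, and also while $\#(\mu-\nu_J)\le d$. We shall see that the system can cross from the first region to the second only by carrying a solution of $P=0$.

The two end points are
$$p_{\rm in}=\big(-2q-1,\ r(\nu_q)\big),\qquad p_{\rm out}=\big(2J+2q+1,\ r(\nu_{J+q})\big).$$
They satisfy
$$f(p_{\rm in})\ne0,\qquad f(p_{\rm out})\ne0. \tag{5}$$
Indeed, $\nu_q$, $\nu_q-\nu_J$, $\nu_{J+q}$ and $\nu_{J+q}-\nu_J$ have $d+2$, $d+4$, $3d+8$ and $d+2$ atoms respectively, so $f_0f_J\neq0$ by (2). The other factors are nonzero because $r_1(\nu_i-\nu_j)$ never equals $1$.

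A *run* is a trajectory of (3), with finitely many arcs, that goes from $p_{\rm in}$ to $p_{\rm out}$ and has $\theta\ne0$. Its first and last arcs must be in mode 1, and all guards must vanish at each of its switches. Put $T_0=60d^2$.

**Lemma 3.** *(a) For every run there is an edge $(m,m')$ with $m\theta_1=\theta_0=m'\theta_2$. This edge can be read off from the durations of the arcs, and $m,m'$ exceed the number of arcs by at most two.*

*(b) Let $(m,m')$ be an edge, let $\theta\ne0$ satisfy $m\theta_1=\theta_0=m'\theta_2$, and let $T\ge T_0-1$. Then there is a run of duration $T$ that starts at $(p_{\rm in},\theta)$.*

*Proof:* (a) Follow the configuration $\mu$ along the run, starting from $\nu_q$. At the end its Hankel matrix has rank $3d+8$, so it then has more than $d+4$ atoms.

Consider the first mode 1 arc that ends with $\#\mu>d$. It starts with at most $d+2$ atoms, so it ends with at most $d+4$. Hence it is not the last arc, and the guards vanish at its end. At that point
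$$d<\#\mu\le d+4,\qquad d+2\le\#(\mu-\nu_J)\le3d+10\le R,$$
so $f_0f_J\ne0$. But $f=0$, because $\theta\neq0$. Thus $f_j=0$ for some $j$ with $0<j<J$. This $j$ is unique, since $f_j=0$ forces $r_1=1+r_1(\nu_j)$.

Put $\tau=\mu-\nu_j$, so that $\#\tau\le R$. By Lemma 2(a), $\epsilon\neq0$ and $(m,m')=(\xi_3,\xi_4)$ is an edge. By (4) and the uniqueness of $j$, both $\lambda_i(r(\tau),\theta)$ vanish, which gives the stated equations. Finally, $m$ and $m'$ are weights of $\tau$. This configuration depends only on the durations, and each arc changes a weight by at most one.

(b) Take $\tau$ from Lemma 2(b), and use the following mode 1 arcs in order.

1. The arcs $[-2j-1,2j]$ for $j=q,\dots,1$. They remove $\nu_q$.
2. One arc $[-c,c]$ with $c\ge2$. It leaves $\mu=0$.
3. For each $w_i>0$, take $w_i$ copies of $[1,\sqrt{1+i\epsilon}\,]$. After these, for each $w_i<0$, take $|w_i|$ copies of $[-\sqrt{1+i\epsilon},-1]$. Together they add $\tau$.
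4. The arcs $[-2j,2j+1]$ for $j=1,\dots,J$. They add $\nu_J$.
5. The arcs of item 3, with $-w_i$ in place of $w_i$. They remove $\tau$.
6. The arcs $[-2j,2j+1]$ for $j=J+1,\dots,J+q$. They end at $p_{\rm out}$.

Each arc starts strictly to the left of the end of the previous one, so we can join them by mode 2 arcs. At the switches after the arcs in items 1–3 we have $f_0=0$. After arc $j<J$ of item 4 we have $\mu=\tau+\nu_j$, so $f_j$ and the corresponding $\lambda_1,\lambda_2$ vanish. At all later switches $f_J=0$. Hence this is a run.

Let $c=2$. Items 1, 2, 4 and 6 contain $2d+6\le3d$ arcs, each of duration at most $6d+17\le9d$. Since $\sqrt{1+i\epsilon}-1\le i\epsilon/2$, the arcs in items 3 and 5 have total duration at most $2$. Less time is spent in mode 2 than in mode 1, because $v$ increases overall. The duration is therefore below $54d^2+4<T_0-1$. It increases linearly with $c$, so it can be made equal to $T$. **Q.E.D.**

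### B. Embedding in a linear system

Let $\mathcal I$ be the span of all products of a guard with an affine function of $p$. Let $D_i$ denote differentiation along mode $i$ of (3). Let $\mathcal O$ be the smallest space of polynomials that contains $\mathcal I$ and is invariant under $D_1$ and $D_2$.

Give $v$ and $\theta_3$ weight one, $r_j$ weight $2j$, and the other variables weight zero. Each $D_i$ lowers the weighted degree and preserves linearity in $\theta$. Hence $\mathcal O$ is finite-dimensional, and there is an $h$ such that every product of $h$ of the $D_i$ vanishes on $\mathcal O$. Both $h$ and $\dim\mathcal O$ are bounded in terms of $d$ and $\kappa$ alone.

Let $W$ be the dual space of $\mathcal O$, let $N_i$ be the transpose of $D_i$, and let $S_0\subset W$ be the annihilator of $\mathcal I$. Let $\varphi(p,\theta)\in W$ be evaluation at $(p,\theta)$. Along mode $i$ of (3) we have $\dot\varphi=N_i\varphi$. Moreover, $\varphi(p,\theta)\in S_0$ exactly when all guards vanish. Define linear maps $a,b:\mathbb R^4\to W$ by
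$$a\theta=\varphi(p_{\rm in},\theta),\qquad b\theta=\varphi(p_{\rm out},\theta).$$

**Lemma 4.** *(a) The map $(s,\theta,\eta)\mapsto s+a\theta+b\eta$ is injective on $S_0\times\mathbb R^4\times\mathbb R^4$.*

*(b) If $\varphi(p,\theta)=b\eta$ with $\eta\ne0$, then $p=p_{\rm out}$ and $\theta=\eta$.*

*(c) There is a constant $C$ such that every product of factors $e^{t_jN_{i_j}}$ with $t_j\ge0$ and $\sum t_j=t$ has norm at most $Ce^{t/2}$.*

*Proof:* The space $\mathcal I$ contains $\psi f\theta_i$ for every affine function $\psi$ of $p$. If $s+a\theta+b\eta=0$, pairing with these polynomials gives
$$\psi(p_{\rm in})f(p_{\rm in})\theta+\psi(p_{\rm out})f(p_{\rm out})\eta=0$$
for all $\psi$. By (5), $\theta=\eta=0$, and so $s=0$.

In (b), the same pairing gives $\psi(p)f(p)\theta=\psi(p_{\rm out})f(p_{\rm out})\eta$. Taking $\psi=1$ shows that $f(p)\theta=f(p_{\rm out})\eta\neq0$. Hence $\psi(p)=\psi(p_{\rm out})$ for all $\psi$, and the claim follows.

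For (c), expand the product. All terms of order $h$ or more vanish, so the norm is at most $\sum_{l<h}(t\max_i\|N_i\|)^l/l!$. **Q.E.D.**

Most vectors in $W$ are not of the form $\varphi(p,\theta)$, and Lemma 3 says nothing about them. The next lemma provides a switching pattern that no nonzero vector can follow. We shall permit amplification only after this pattern has occurred. Write $[l]=2$ for odd $l$ and $[l]=1$ for even $l$.

**Lemma 5.** *One can compute an odd $L\ge3$, bounded in terms of $d$ and $\kappa$, and integers $0<T_1<\dots<T_L$ with the following property. If $s_0,\dots,s_L\in S_0$ and $s_l=e^{T_lN_{[l]}}s_{l-1}$ for $1\le l\le L$, then all $s_l$ are zero.*

*Proof:* Suppose that $T_1,\dots,T_l$ have been chosen, starting with $l=0$. Let $K$ be the subspace of those $s_0$ for which $s_0,\dots,s_l\in S_0$. If $K\neq\{0\}$, take a nonzero rational $s_0\in K$.

Then $s_l\ne0$. By the definition of $\mathcal O$, there are $\omega\in\mathcal I$ and a product $Q$ of fewer than $h$ of the $N_i$ such that $(Qs_l)(\omega)\ne0$. This number is a coefficient of the polynomial
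$$(T_{l+1},\dots,T_{l+2h})\mapsto s_{l+2h}(\omega).$$
The polynomial is therefore nonzero at some increasing continuation of the sequence by positive integers, which can be found by search. This continuation lowers $\dim K$.

After at most $\dim W$ rounds we have $K=\{0\}$. Append further terms to make $L$ odd and at least three. **Q.E.D.**

### C. The pair of descriptor systems

Put $T_*=1+T_0+T_1+\dots+T_L$ and $\Gamma=3^{T_*}$. The amplifier is the invertible linear map
$$U\theta=\Gamma\,(\theta_0,\ \theta_2,\ \theta_3-T_0\theta_0,\ \theta_1). \tag{6}$$

Let $\gamma(t)=(1,t,t^2,t^3)^T$, and let $B$ be the nilpotent matrix with $e^{tB}\gamma(t')=\gamma(t+t')$. Put $G=\mathbb R^4\otimes\mathbb R^4$. The space on which repeated switching will take place is
$$S=S_0\times(\mathbb R^4)^{L+1},\qquad\text{with elements }u=(s,\eta_0,\dots,\eta_L).$$
For $1\le l\le L$ let $c_l=\gamma(0)\otimes\eta_{l-1}+\gamma(T_l)\otimes\eta_l\in G$. Define
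$$\begin{aligned}
\iota_1u&=(s+b\eta_0+aU\eta_L,\ c_2,c_4,\dots,c_{L-1})&&\in M_1=W\times G^{(L-1)/2},\\
\iota_2u&=(s,\ c_1,c_3,\dots,c_L)&&\in M_2=W\times G^{(L+1)/2}.
\end{aligned}$$
Both maps are injective, by Lemma 4(a) and the independence of $\gamma(0)$ and $\gamma(T_l)$. Let $\hat N_i$ act on $M_i$ as $N_i$ on $W$ and as $B\otimes I$ on each copy of $G$.

Choose a rational complement $Z$ of $\iota_2S$ in $M_2$. The state space is $X=M_1\times Z\times Z$. We identify its subspace
$$\mathcal C=\{(\iota_1u,\zeta,0):u\in S,\ \zeta\in Z\}$$
with $M_2$ through $(\iota_1u,\zeta,0)\mapsto\iota_2u+\zeta$. Define nilpotent maps
$$K_1(y_1,\zeta,\zeta')=(\hat N_1y_1,0,\zeta)\ \text{ on }X,\qquad K_2=\hat N_2\ \text{ on }\mathcal C .$$
In a rational basis of $X$ that begins with a basis of $\mathcal C$, put
$$E_1=I,\quad A_1=K_1-I,\qquad E_2=\begin{bmatrix}I&0\\0&0\end{bmatrix},\quad A_2=\begin{bmatrix}K_2-I&0\\0&I\end{bmatrix}. \tag{7}$$
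The first mode has index zero. The second has index one and consistency space $\mathcal C$. All finite eigenvalues equal $-1$.

Let $x$ be a nonzero solution for (7), and put $y=e^tx$, so that $\dot y=K_\sigma y$. On a mode 1 arc of duration $t$, the component $\zeta$ is constant and $\zeta'$ changes by $t\zeta$. If both ends of the arc are switching times, then $\zeta'=0$ at both, and so $\zeta=0$.

Consequently, at every switching time except possibly the first and the last, $y=(\iota_1u,0,0)$ with $0\ne u\in S$. We call the sequence of these states $u$ the *chain* of the solution. A *step* $u\to u'$ of the chain, in mode $i$ and of duration $t>0$, satisfies
$$\iota_iu'=e^{t\hat N_i}\iota_iu. \tag{8}$$
Conversely, any sequence of such steps in alternating modes defines a solution, provided that the switching times do not accumulate. After a finite sequence we simply remain in the last mode.

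A state $u$ is *quiet* if all its $\eta_l$ vanish. A *transfer* is a string of $L$ consecutive steps with modes $[1],\dots,[L]$ and durations $T_1,\dots,T_L$. Its states are numbered $0,\dots,L$. A transfer is *proper* if it lies at least $L$ steps from the beginning of the chain, and from the end if there is one. Note that transfers are determined by $\sigma$ alone.

**Lemma 6.** *(a) A state that is at least $L$ steps from the ends of the chain is quiet or belongs to a transfer.*

*(b) For each proper transfer there is an $\eta\neq0$ such that state number $l$ has $\eta_l=\eta$ and all other components zero.*

*(c) If two consecutive proper transfers carry the vectors $\eta$ and $\eta'$, then the steps between them are the arcs of a run from $(p_{\rm in},U\eta)$ to $(p_{\rm out},\eta')$.*

*Proof:* For a step in mode $[l]$, equation (8) contains
$$\gamma(t)\otimes\eta_{l-1}+\gamma(t+T_l)\otimes\eta_l=\gamma(0)\otimes\eta'_{l-1}+\gamma(T_l)\otimes\eta'_l .$$
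The values of $\gamma$ at up to four distinct points are independent, and the only possible coincidence here is $t=T_l$. Hence
$$\eta_l=0,\qquad\eta'_{l-1}=0,\qquad\eta'_l=\eta_{l-1},\qquad t=T_l\ \text{ if }\eta_{l-1}\ne0. \tag{9}$$

(a) Suppose that the state has $\eta_l\ne0$. If $l\ge1$, then (9) shows that the next step is not in mode $[l]$. The previous step is therefore in that mode. It has duration $T_l$ and starts with the same vector in position $l-1$.

If $l<L$, then (9) shows that the previous step is not in mode $[l+1]$. The next step is therefore in that mode. It has duration $T_{l+1}$ and moves the vector to position $l+1$. Repeating these two arguments shows that the given state is state number $l$ of a transfer.

(b) Distinct transfers share no step, since the $T_l$ are distinct. They cannot be adjacent either, since each begins and ends in mode 2. So they share no state. By the proof of (a), state number $l$ of a proper transfer thus has $\eta_{l'}=0$ for all $l'\ne l$. By (9), its component $\eta_l=\eta$ does not depend on $l$.

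The mode 1 steps of the transfer join states whose numbers lie strictly between $0$ and $L$, and at these states $\eta_0=\eta_L=0$. By (8), the $s$-components therefore satisfy the hypotheses of Lemma 5, and they vanish. Since the states are nonzero, $\eta\neq0$.

(c) By (a), all states strictly between the two transfers are quiet. At a quiet state, $\iota_1u$ and $\iota_2u$ have the same $W$-component, and it lies in $S_0$. The first and last steps are in mode 1, and the $W$-component goes from $aU\eta$ to $b\eta'$.

This component is therefore the image under $\varphi$ of a trajectory of (3) that starts at $(p_{\rm in},U\eta)$ and switches only where the guards vanish. By Lemma 4(b), the trajectory ends at $(p_{\rm out},\eta')$. **Q.E.D.**

### D. Stability

We can now prove the main result.

**Theorem 2.** *There is an integer $n_0$ with the following property. Let $k_1,k_2\ge0$ be integers, not both zero, and let $n\ge n_0+\max\{k_1,k_2\}$. From a program that enumerates a graph $\mathcal G$, one can compute $E_i,A_i\in\mathbb Q^{n\times n}$ such that $A_i$ is nonsingular, $(E_i,A_i)$ has index $k_i$, and all finite eigenvalues equal $-1$. For system (1) with a continuous state, the following hold.*

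*(a) It is GUES if and only if it is Lyapunov stable, and if and only if the walks in $\mathcal G$ have bounded length.*

*(b) It is attractive if and only if $\mathcal G$ has no infinite walk.*

*(c) All its solutions with periodic $\sigma$ tend to zero if and only if $\mathcal G$ has no cycle.*

*Proof:* We first treat the pair (7).

*Walks produce growth.* Let $m_1,m_2,\dots$ be a walk. Choose any positive integer $m_0$ and, if the walk is finite, any positive integer to follow its last term. Put
$$\theta^{(i)}=\Gamma^{i-1}\big(1,\ 1/m_i,\ 1/m_{i+1},\ 1/m_{i-1}\big).$$
For each edge $(m_i,m_{i+1})$ of the walk, Lemma 3(b) gives a run that starts with $\theta^{(i)}$ and has duration $T_0+1/m_{i+2}-1/m_{i-1}$. This run ends with the vector
$$\eta^{(i)}=\Gamma^{i-1}\big(1,\ 1/m_i,\ 1/m_{i+1},\ T_0+1/m_{i+2}\big),$$
and (6) gives $U\eta^{(i)}=\theta^{(i+1)}$.

Alternate the images of these runs under $\varphi$ with transfers that carry $\eta^{(i)}$ as in Lemma 6(b). All the resulting steps satisfy (8). Each run, together with its transfer, has finitely many arcs and lasts between $1$ and $T_*$. We thus obtain a solution. After $\ell$ edges, at a time $t\le\ell T_*$, it satisfies
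$$\|x(t)\|\ge c_0\,\Gamma^\ell e^{-t}\|x(0)\|\ge c_0\,(3/e)^{\ell T_*}\|x(0)\|. \tag{10}$$
Here $c_0>0$ does not depend on the walk, because $a$ is injective.

Hence arbitrarily long walks exclude Lyapunov stability, and an infinite walk gives an unbounded solution. For a cycle, we can choose $m_0$ and the runs periodically, and obtain an unbounded solution with periodic $\sigma$.

*Few transfers imply decay.* Consider a nonzero solution with at most $\rho$ proper transfers. By Lemma 6(a), all but at most $\rho(L+2)+4L+4$ of its arcs are steps between quiet states. So $[0,t]$ splits into a number of intervals bounded in terms of $\rho$, each of which either lies in one arc or consists of steps between quiet states.

On such an interval of length $t'$, the norm of $y$ grows by at most a fixed multiple of $e^{t'/2}$. In the first case this follows from the nilpotency of $K_i$, and in the second from Lemma 4(c). Therefore
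$$\|x(t)\|\le\beta_\rho\,e^{-t/2}\|x(0)\|, \tag{11}$$
where $\beta_\rho$ depends only on $\rho$ and the system.

*Many transfers produce walks.* Suppose that a solution has $\rho+1\ge3$ proper transfers, where $\rho$ may be infinite. By Lemma 6(c), they are separated by $\rho$ runs. Let $\theta^{(i)}$ be the initial vector of run $i$, and let $(m_i,m_i')$ be its edge from Lemma 3(a).

If $\theta^{(1)}_0=0$, then $\theta^{(1)}=(0,0,0,c)$ with $c\ne0$, and so $\theta^{(2)}=(0,0,\Gamma c,0)$. This contradicts Lemma 3(a). Hence $\theta_0^{(1)}\neq0$. By (6),
$$\theta_0^{(i+1)}=\Gamma\theta_0^{(i)},\qquad\theta_1^{(i+1)}=\Gamma\theta_2^{(i)},$$
so $m_{i+1}=m_i'$. The edges thus form a walk of length $\rho$. Together with (10) and (11), this proves (a) and (b).

Suppose next that $\sigma$ is periodic and that there are infinitely many proper transfers. The transfers then recur periodically, so the runs have a bounded number of arcs. By Lemma 3(a), the infinite walk stays in a finite set, and hence contains a cycle. This proves (c).

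*Indices and dimension.* Every part of the construction is effective over $\mathbb Q$, and $\dim X$ is bounded by a number $n_0$ that depends only on $d$ and $\kappa$. After relabelling the modes we may assume $k_2\ge1$. Append $n-\dim X$ variables $x'$ with equations $F_\sigma\dot x'=-x'$. Here $F_i=I$ if $k_i=0$, and otherwise $F_i$ is nilpotent of index $k_i$.

The modes now have indices $k_1$ and $k_2$. In mode 2 we have $x'=0$. By continuity, either $x'\equiv0$, or $\sigma\equiv1$ and $x'(t)=e^{-t}x'(0)$. So (a)–(c) are unaffected. **Q.E.D.**

Fix $k_1,k_2,n$ as in Theorem 2. Let $\mathcal K$ be the class of all systems (1) with rational matrices, this dimension, these indices, and all finite eigenvalues equal to $-1$.

**Corollary 1.** *Within $\mathcal K$, GUES is $\Sigma^0_2$-complete and attractivity is $\Pi^1_1$-complete.*

*Proof:* Given a program that enumerates a set of positive integers, let the edges be the pairs $(m,m')$ of its elements with $m>m'$. Walks have bounded length exactly when the set is finite. Given a recursive tree, number its nodes and join each node to its children. There is an infinite walk exactly when there is an infinite branch. Both hardness claims now follow from Theorem 2.

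For the upper bounds, note that for any member of $\mathcal K$, the function $y=e^tx$ obeys $\dot y=K_iy$ on the $i$-th consistency space, with $K_i$ nilpotent and rational. So $y$ is a polynomial in $y(0)$ and the durations of the arcs. GUES means that, for some integer $\beta\ge1$, all solutions satisfy
$$\|y(t)\|\le\beta e^{(1-1/\beta)t}\|y(0)\| .$$
For a given $\beta$, this fails exactly when there are an integer $j$ and rationals $T,H>0$ such that

- $H>\beta e^{(1-1/\beta)T}$, and
- some solution with $j$ arcs has $\|y(t)\|>H\|y(0)\|$ at a time $t\le T$.

The first condition can be confirmed by numerical approximation, and the second is decidable by Tarski's theorem. Failure for a given $\beta$ is thus recursively enumerable, so GUES is $\Sigma^0_2$.

Finally, a solution is specified by its first mode, initial state and switching times, and these data can be coded by a sequence of integers. The statement that such a sequence, if it codes a solution, codes one that tends to zero is arithmetical. Hence attractivity is $\Pi^1_1$. **Q.E.D.**

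**Corollary 2.** *(a) No algorithm accepts exactly the GUES members of $\mathcal K$, even if it may run forever on the others. The same holds for the members that are not GUES.*

*(b) Some GUES member of $\mathcal K$ admits no semialgebraic function $V$, continuous or not, that is homogeneous of degree two, satisfies $\|x\|^2\le V(x)\le\beta\|x\|^2$ for some $\beta$, and is nonincreasing along all solutions.*

*Proof:* Part (a) follows from Corollary 1.

For (b), a homogeneous $V$ as above is nonincreasing exactly when $V(e^{tK_i}x)\le e^{2t}V(x)$ for $i=1,2$, all $t\ge0$, and all $x$ in the $i$-th consistency space. This is equivalent to
$$(1-2t)\,V(e^{tK_i}x)\le V(x)\qquad\text{for }0\le t<1/2 .$$
One direction uses $e^{2t}\le(1-2t)^{-1}$. The other follows by dividing $[0,t]$ into $N$ equal parts and letting $N\to\infty$.

By Tarski's theorem, we can therefore decide whether a suitable $V$ exists with a description of given size and arbitrary real coefficients. A search over all sizes accepts only Lyapunov stable systems, and those among the systems of Theorem 2 are GUES. If the search accepted every GUES system of Theorem 2, then the programs that enumerate finite sets would form a recursively enumerable set. They do not. **Q.E.D.**

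**Comment 1.** The indices $(0,0)$ must be excluded. For two standard systems, GUES is equivalent to the existence of a polynomial Lyapunov function [4], which can be decided one degree at a time. So $(0,0)$ is the only pair of indices for which GUES is recursively enumerable in all dimensions.

**Comment 2.** Statements (a)–(c) of Theorem 2 can also be realised by the impulse-free solutions of the distributional framework [2], with indices $(0,2)$. Write the algebraic equations in (7) as $0=x_a$. Append variables $x'$ with $\dot x'=-x'$ in mode 1 and $\dot x_a=x'$ in mode 2. A jump in $x_a$ creates an impulse in $x'$. The impulse-free solutions are therefore those in which the original variables are continuous, while $x'$ only decays or jumps to zero.

## IV. Examples

In each example we apply Theorem 2 with one standard system and one index one system.

**Example 1** (Convergence without stability). Take the edges $(m+1,m)$ for $m\ge1$. Walks can be arbitrarily long, but none is infinite. By (11), every solution is $O(e^{-t/2})$. Nevertheless, the system is not Lyapunov stable.

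**Example 2** (Periodic switching misses exponential growth). Take the edges $(m,m+1)$. There is no cycle, so every solution with periodic $\sigma$ is $O(e^{-t/2})$. By (10), another solution grows exponentially. Morris [18] showed that periodic stability does not imply stability even for standard systems. The feature here is the gap between exponential decay and exponential growth.

**Example 3** (The $3m+1$ problem). Join each $m>1$ to $m/2$ if $m$ is even, and to $3m+1$ if $m$ is odd. The resulting system is attractive if and only if the Collatz conjecture is true.

**Example 4** (Divergence that no computer can produce). Take a recursive tree that has an infinite branch but no arithmetical one [15, Ch. 16]. The corresponding system has an unbounded solution.

Any solution that does not tend to zero has infinitely many proper transfers, by (11). These transfers and the edges of Lemma 3(a) are obtained from the switching times by arithmetic operations and equality tests. A computable sequence of switching times would thus give an arithmetical branch. Hence every solution with a computable sequence of switching times tends to zero.

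## V. Conclusions

We have shown that two stable linear descriptor systems, switched with a continuous state, can simulate any recursively enumerable graph, provided that their indices are not both zero and the dimension is large enough. This gives the exact logical complexity of exponential stability and attractivity for the class $\mathcal K$. It also shows that checkable necessary and sufficient conditions require further restrictions on the modes or on the switching, whatever type of Lyapunov function is used.

The construction relies on exact algebraic constraints and on arbitrarily short arcs, and we have not estimated $n_0$. It leaves open the smallest dimension, and the smallest number of algebraic constraints, for which no complete test exists.
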